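\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{A Short Exactness Proof for a Penalty Approach to Constrained
$\ell_0$-Sparse Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent\textbf{Abstract.}
Kanzow and Wei{\ss} treat constrained problems with an $\ell_0$-term by
penalizing the complementarity constraints of a reformulation. Their main
theorem concerns a stationary point of this reformulation that satisfies a
Mangasarian--Fromovitz-type condition. It states that, for large penalty
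parameters, all nearby stationary points of the penalized problem are
stationary for the reformulation. We give a shorter proof under the same
assumptions. It rests on an identity that eliminates the penalty parameter
from the stationarity conditions, so that no active sets have to be
identified. The identity also yields a sharp rate for the complementarity
residual. Short proofs of the two companion exactness theorems are included.

\medskip
\noindent\textbf{Keywords.}
Sparse optimization; exact penalty function; complementarity constraints;
stationary points; bounded multipliers

\medskip
\noindent\textbf{Mathematics Subject Classification.}
90C26, 90C30, 90C33, 90C46
\par}

\section{Introduction}\label{Sec:Intro}

The subject of this paper is the sparse optimization problem
\begin{equation}
   \min_x \ f(x) + \rho \norm{x}_0 \st g(x) \in X. \tag{SPO}\label{SPO}
\end{equation}
Here $\norm{x}_0$ counts the nonzero entries of $x$, the weight $\rho$ is
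positive, the maps $f\colon \RR^n \to \RR$ and $g\colon \RR^n \to \RR^m$ are
continuously differentiable, and $X \subseteq \RR^m$ is nonempty and closed,
but need not be convex.

One way to remove the discontinuous term is to add a variable $y$ that is
complementary to $x$. Reformulations of this kind are studied in
\cite{BLP,Feng,KSW,KW23}. The new constraints can then be moved into the
objective function, as is done for mathematical programs with equilibrium
constraints (MPECs) in \cite{HR,RalphWright}. For $\ell_0$-minimization, Bi,
Liu, and Pan \cite{BLP} show that such a penalty is exact with respect to
global minima. Kanzow and Wei{\ss} develop a penalty approach for
\eqref{SPO}, first with nonnegative variables \cite{KW23}, and then, using the
penalty term $\alpha |x|^T y$, with free variables \cite{KW25}.

The emphasis in \cite{KW25} is on stationary points, and we regard
\cite[Thm.~3.7]{KW25} as its main result. Under a constraint qualification
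called SP-GMFCQ, it says that a large penalty parameter creates no additional
stationary points near a stationary point of the reformulation. As noted
there, a related result for MPECs is due to Ralph and Wright
\cite{RalphWright}. The proof in \cite{KW25}, the only one we know in this
generality, identifies the active sets along a sequence
$(x^k,y^k) \to (x^*,y^*)$. It first shows that $y^k$ eventually vanishes
wherever $y^*$ does. Building on this, it splits the stationarity equation by
index sets and normalizes the constraint multipliers jointly with the
subgradients of the penalty term, which gives the same property for $x^k$.
Finally, it determines the remaining entries of $y^k$.

Our proof avoids this identification. With $L$ denoting the Lagrangian of the
smooth part of \eqref{SPO} and $p^\rho$ the cost of $y$, every stationary
point of the penalized problem satisfies
\[
   x \circ \nabla_x L(x,\lambda) = -\alpha\, |x| \circ y
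   = y \circ \nabla p^\rho(y).
\]
The two outer terms do not contain $\alpha$, so SP-GMFCQ bounds $\lambda$
independently of $\alpha$. The middle term then shows that a pair $(x_i,y_i)$
with $x_i y_i \neq 0$ has size $O(1/\alpha)$. This is impossible near
$(x^*,y^*)$ for large $\alpha$, because no pair $(x_i^*,y_i^*)$ is zero.

The individual tools are known. Multiplying a first-order condition by the
variables is familiar from $\ell_p$-minimization, see Chen, Xu, and Ye
\cite{CXY}. Normalizing unbounded multipliers is the standard use of a
Mangasarian--Fromovitz condition and also occurs in \cite{KW25}. The absence
of zero pairs is observed in \cite[Rem.~4.4]{KW23}. Our contribution is the
elimination of $\alpha$ and the resulting shorter argument. No result of these
papers is assumed in our proofs.

Section~\ref{Sec:Background} collects the definitions.
Section~\ref{Sec:Penalty} contains the exactness results; the proof of the
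main one, Theorem~\ref{Thm:Main}, does not depend on the others. Some
concluding comments follow in Section~\ref{Sec:Final}.

Notation: The symbol $x \circ y$ stands for the componentwise product.
Absolute values of vectors and inequalities between vectors are also
understood componentwise. We put $I_0(x) := \{ i \mid x_i = 0 \}$ and
$L(x,\lambda) := f(x) + \lambda^T g(x)$, so that
$\nabla_x L(x,\lambda) = \nabla f(x) + g'(x)^T \lambda$.

\section{Mathematical Background}\label{Sec:Background}

\subsection{Variational Analysis}

For $z \in X$, the Fr\'echet normal cone $N_X^F(z)$ is the polar of the
Bouligand tangent cone to $X$ at $z$. The \emph{limiting normal cone}
$N_X^{\lim}(z)$ consists of all limits of vectors $v^k \in N_X^F(z^k)$ with
$z^k \in X$ and $z^k \to z$. We only need that it is a cone and that it is
\emph{robust}: for $z^k, z \in X$,
\begin{equation}\label{Eq:Robust}
   z^k \to z, \quad v^k \in N_X^{\lim}(z^k), \quad v^k \to v
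   \quad \Longrightarrow \quad v \in N_X^{\lim}(z).
\end{equation}
This follows from the definition by a diagonal argument, see
\cite[Prop.~6.6]{RW}.

\subsection{Reformulation of the Sparse Optimization Problem}

As in \cite{KW23,KW25}, let $p^\rho(y) = \sum_{i=1}^n p_i^\rho(y_i)$, where
each $p_i^\rho \colon \RR \to \RR$ is convex and continuously differentiable,
has a unique minimizer $s_i^\rho > 0$, and is scaled so that
$p_i^\rho(0) - p_i^\rho(s_i^\rho) = \rho$. Convexity and the uniqueness of the
minimizer give
\begin{equation}\label{Eq:Signs}
   \nabla p_i^\rho(0) < 0 \qquad \text{and} \qquad
   \nabla p_i^\rho(t) > 0 \quad \text{for } t > s_i^\rho .
\end{equation}
The reformulation of \eqref{SPO} used in \cite{KW25} is
\begin{equation}
   \min_{x,y} \ f(x) + p^\rho(y) \st g(x) \in X, \ x \circ y = 0, \ y \ge 0 .
   \tag{SPOref}\label{SPOref}
\end{equation}
To a feasible point $x^*$ of \eqref{SPO}, one associates the vector $y^*$ with
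\begin{equation}\label{Eq:ystar}
   y_i^* = s_i^\rho \ \text{ for } i \in I_0(x^*), \qquad
   y_i^* = 0 \ \text{ for } i \notin I_0(x^*).
\end{equation}

\subsection{The Tightened Nonlinear Program}

Fix $x^*$ with $g(x^*) \in X$, and let $P$ be the matrix with
$Px = (x_i)_{i \in I_0(x^*)}$. Keeping the zero entries of $x^*$ at zero
gives the \emph{tightened program}
\begin{equation}
   \min_x \ f(x) \st g(x) \in X, \ Px = 0 . \tag{TNLP}\label{TNLP}
\end{equation}
The constraint qualification of \cite[Def.~3.4(ii)]{KW25} is the generalized
Mangasarian--Fromovitz condition for this program.

\begin{defn}
\emph{SP-GMFCQ} holds at $x^*$ if the system
$P^T \eta + g'(x^*)^T \lambda = 0$, $\lambda \in N_X^{\lim}(g(x^*))$, has only
the solution $(\eta,\lambda) = 0$.
\end{defn}

The matrix $P^T$ is injective, with range $\{ v \mid x^* \circ v = 0 \}$.
Hence SP-GMFCQ can be written as
\begin{equation}\label{Eq:CQ}
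   \lambda \in N_X^{\lim}(g(x^*)), \quad
   x^* \circ \big( g'(x^*)^T \lambda \big) = 0
   \quad \Longrightarrow \quad \lambda = 0 .
\end{equation}

\section{Exactness of the Penalty Approach}\label{Sec:Penalty}

For $\alpha > 0$, the penalized problem from \cite{KW25} reads
\begin{equation}
   \min_{x,y} \ f(x) + p^\rho(y) + \alpha |x|^T y \st g(x) \in X, \ y \ge 0 .
   \tag{Pen($\alpha$)}\label{Pen}
\end{equation}
We denote its objective function by $F_\alpha$. Stationarity for both
\eqref{SPOref} and \eqref{Pen} can be expressed through the system
\begin{align}
   \nabla_x L(x,\lambda) + \mu \circ y &= 0, &
   \lambda &\in N_X^{\lim}(g(x)), \label{Eq:Statx} \\
   \nabla p^\rho(y) + \mu \circ x &\ge 0, &
   y \circ \big( \nabla p^\rho(y) + \mu \circ x \big) &= 0 . \label{Eq:Staty}
\end{align}

\begin{defn}\label{Def:Stat}
A pair $(x,y)$ with $g(x) \in X$ and $y \ge 0$ is
\begin{itemize}
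   \item[(a)] \emph{stationary for \eqref{SPOref}} if $x \circ y = 0$ and
   \eqref{Eq:Statx}, \eqref{Eq:Staty} hold for some $\lambda$ and $\mu$;
   \item[(b)] \emph{stationary for \eqref{Pen}} if \eqref{Eq:Statx},
   \eqref{Eq:Staty} hold for some $\lambda$ and $\mu$ with
   $\norm{\mu}_\infty \le \alpha$ and $\mu \circ x = \alpha |x|$.
\end{itemize}
\end{defn}

These are the notions of \cite{KW25}, with the multiplier of $y \ge 0$ written
out as $\nabla p^\rho(y) + \mu \circ x$. Indeed, (a) is the KKT system of
\eqref{SPOref}, where $\mu$ belongs to $x \circ y = 0$. The conditions on
$\mu$ in (b) say that $\mu_i \in \alpha\, \partial |x_i|$ for all $i$, which
gives \cite[Def.~3.2]{KW25}. In particular, a stationary point of \eqref{Pen}
with $x \circ y = 0$ is stationary for \eqref{SPOref}, with the same
multipliers.

We begin with the two companion results. Their proofs are condensed versions
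of those in \cite{KW25}. The first one is \cite[Thm.~3.3]{KW25}, which reduces
exactness with respect to local minima to the corresponding property of
\eqref{TNLP}.

\begin{thm}\label{Thm:Minima}
Let $x^*$ be feasible for \eqref{SPO}, and let $y^*$ be given by
\eqref{Eq:ystar}. Then the following are equivalent:
\begin{itemize}
   \item[(a)] For all large $\alpha$, the point $x^*$ is a local minimum of
   $f(x) + \alpha \norm{Px}_1$ subject to $g(x) \in X$.
   \item[(b)] For all large $\alpha$, the pair $(x^*,y^*)$ is a local minimum
   of \eqref{Pen}.
\end{itemize}
\end{thm}

\begin{proof}
All $(x,y)$ near $(x^*,y^*)$ with $y \ge 0$ satisfy $|x| \ge |x^*|/2$ and
$y \ge y^*/2$. Let $\alpha$ be so large that
$\alpha |x_i^*|/2 \ge -\nabla p_i^\rho(0)$ for all $i \notin I_0(x^*)$. Then
\[
   p_i^\rho(y_i) + \alpha |x_i| y_i \ \ge \
   p_i^\rho(y_i^*) + \tfrac{\alpha}{2} |x_i| y_i^* \qquad (i = 1,\dots,n).
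\]
For $i \in I_0(x^*)$, this holds because $y_i^*$ minimizes $p_i^\rho$. For the
other indices, it follows from
$p_i^\rho(y_i) \ge p_i^\rho(0) + \nabla p_i^\rho(0) y_i$. Put
$\underline{s} := \min_i s_i^\rho$ and $\overline{s} := \max_i s_i^\rho$, so
that $\underline{s} \norm{Px}_1 \le |x|^T y^* \le \overline{s} \norm{Px}_1$.
We obtain
\begin{align*}
   F_\alpha(x,y) - p^\rho(y^*)
      &\ge f(x) + \tfrac{\alpha}{2}\, \underline{s}\, \norm{Px}_1, \\
   F_\alpha(x,y^*) - p^\rho(y^*)
      &\le f(x) + \alpha\, \overline{s}\, \norm{Px}_1,
\end{align*}
with equality in both lines at $(x^*,y^*)$. The first line shows that (a)
implies (b), and the second gives the converse.
\end{proof}

The second companion result, \cite[Thm.~3.6]{KW25}, says that penalization
loses no stationary point.

\begin{thm}\label{Thm:Forward}
A stationary point $(x^*,y^*)$ of \eqref{SPOref} is stationary for
\eqref{Pen} for all sufficiently large $\alpha$.
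\end{thm}

\begin{proof}
Let $\lambda, \mu$ be multipliers and $\alpha > \norm{\mu}_\infty$. Whenever
$x_i^* \neq 0$, replace $\mu_i$ by $\alpha \operatorname{sign}(x_i^*)$. Since
$y_i^* = 0$ for these indices, $\mu \circ y^*$ is unchanged, and no entry of
$\mu \circ x^*$ decreases. Thus \eqref{Eq:Statx} and \eqref{Eq:Staty} remain
true, and the new $\mu$ is as in Definition~\ref{Def:Stat}(b).
\end{proof}

We now come to the main result, \cite[Thm.~3.7]{KW25}.

\begin{thm}\label{Thm:Main}
Suppose that $(x^*,y^*)$ is stationary for \eqref{SPOref} and that $x^*$
satisfies SP-GMFCQ. Then one can find $\alpha^* > 0$ and a neighborhood $U$ of
$(x^*,y^*)$ with the following property: whenever $\alpha \ge \alpha^*$ and
$(x,y) \in U$ is stationary for \eqref{Pen}, the pair $(x,y)$ is stationary
for \eqref{SPOref}.
\end{thm}

\begin{proof}
At a stationary point of \eqref{Pen}, we have $\mu \circ x = \alpha |x|$.
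Multiplying the equation in \eqref{Eq:Statx} by $x$ and comparing with the
equation in \eqref{Eq:Staty}, we get
\begin{equation}\label{Eq:Key}
   x \circ \nabla_x L(x,\lambda) = -\alpha\, |x| \circ y
   = y \circ \nabla p^\rho(y).
\end{equation}

If the theorem fails, there are $\alpha_k \to \infty$ and stationary points
$(x^k,y^k) \to (x^*,y^*)$ of Pen($\alpha_k$), with multipliers $\lambda^k$,
such that $x^k \circ y^k \neq 0$. After passing to a subsequence,
$x_i^k y_i^k \neq 0$ for a fixed index $i$ and all $k$.

The sequence $\{\lambda^k\}$ is bounded. Otherwise, along a subsequence,
$\norm{\lambda^k} \to \infty$ and $\lambda^k / \norm{\lambda^k}$ tends to a
unit vector $\bar\lambda$, which lies in $N_X^{\lim}(g(x^*))$ by
\eqref{Eq:Robust}. Dividing the two outer terms of \eqref{Eq:Key} by
$\norm{\lambda^k}$ then gives
$x^* \circ \big( g'(x^*)^T \bar\lambda \big) = 0$ in the limit, contrary to
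\eqref{Eq:CQ}.

Now cancel the nonzero factors $|x_i^k|$ and $y_i^k$, respectively, in the
$i$-th component of \eqref{Eq:Key}:
\begin{equation}\label{Eq:Cancel}
   y_i^k = \frac{| \nabla_{x_i} L(x^k,\lambda^k) |}{\alpha_k} \to 0,
   \qquad
   |x_i^k| = \frac{| \nabla p_i^\rho(y_i^k) |}{\alpha_k} \to 0 .
\end{equation}
Hence $x_i^* = y_i^* = 0$. The inequality in \eqref{Eq:Staty} at $(x^*,y^*)$
then yields $\nabla p_i^\rho(0) \ge 0$, which contradicts \eqref{Eq:Signs}.
\end{proof}

The same formulas describe stationary points of \eqref{Pen} that are not close
to a stationary point of \eqref{SPOref}. According to \cite[Thm.~3.8]{KW25},
their complementarity residual tends to zero as $\alpha \to \infty$, even
without a constraint qualification. Under SP-GMFCQ, we obtain a rate.

\begin{thm}\label{Thm:Rate}
Let $K$ be a compact set of feasible points of \eqref{SPO}, each of which
satisfies SP-GMFCQ. Then there is a constant $C$ such that, for every
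$\alpha > 0$ and every stationary point $(x,y)$ of \eqref{Pen} with $x \in K$,
\[
   x_i y_i \neq 0 \quad \Longrightarrow \quad
   \max \{ |x_i|, y_i \} \le C/\alpha \qquad (i = 1,\dots,n).
\]
In particular, $|x|^T y \le n C^2 / \alpha^2$.
\end{thm}

\begin{proof}
By \eqref{Eq:Key}, we have $y_i \nabla p_i^\rho(y_i) \le 0$, so
$0 \le y_i \le s_i^\rho$ by \eqref{Eq:Signs}. All points in question therefore
lie in one compact set. If their multipliers $\lambda$ were unbounded, we
could choose a convergent sequence of such points with
$\norm{\lambda^k} \to \infty$. Dividing the outer terms of \eqref{Eq:Key} by
$\norm{\lambda^k}$ as before would contradict SP-GMFCQ at
$\lim_k x^k \in K$. Hence $\norm{\nabla_x L(x,\lambda)}_\infty$ and
$\norm{\nabla p^\rho(y)}_\infty$ have a common bound $C$ that is independent
of $\alpha$. The cancellation in \eqref{Eq:Cancel} completes the proof.
\end{proof}

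The exponent $2$ cannot be improved, and in Theorem~\ref{Thm:Main} it is not
enough that $x$ alone is close to $x^*$. One example shows both facts.

\begin{example}
Let $n = m = 1$, $\rho = 1$, $f(x) = -x$, $g(x) = x$, $X = [-1,1]$, and
$p^\rho(y) = y(y-2)$. Condition \eqref{Eq:CQ} holds at every feasible point,
and $(x^*,y^*) = (0,1)$ is stationary for \eqref{SPOref} with
$(\lambda,\mu) = (0,1)$. For $\alpha > 1$, the pair
\[
   x_\alpha = \frac{2(\alpha - 1)}{\alpha^2}, \qquad
   y_\alpha = \frac{1}{\alpha}
\]
is stationary for \eqref{Pen} with $(\lambda,\mu) = (0,\alpha)$, but
infeasible for \eqref{SPOref}. As $\alpha \to \infty$, we have
$x_\alpha \to x^*$ and $\alpha^2 x_\alpha y_\alpha \to 2$.
\end{example}

\section{Final Remarks}\label{Sec:Final}

The cancellation of $\alpha$ in \eqref{Eq:Key} reflects a symmetry. The
substitution $(x_i,y_i) \mapsto (t x_i, y_i/t)$, $t > 0$, preserves both the
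penalty term and the constraint $y \ge 0$. Testing stationarity along this
curve therefore removes $\alpha$ and the multiplier of the sign constraint at
once. The only remaining term that involves a multiplier is
$x \circ ( g'(x)^T \lambda )$, and this is exactly the expression controlled
by SP-GMFCQ.

The proof of Theorem~\ref{Thm:Main} uses the special form of $p^\rho$ and the
stationarity of $(x^*,y^*)$ only to exclude $x_i^* = y_i^* = 0$. It therefore
applies to any continuously differentiable $p^\rho$, separable or not, and to
any feasible point of \eqref{SPOref} that satisfies SP-GMFCQ and has no such
index.

\end{document}
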